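# Outlier Transfer Without a Transfer Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In Neyman-Pearson classification, source and target outliers can look very different and still be *equivalent*, in that their likelihood ratios against the normal class order points the same way. Known finite-sample guarantees need more than this. They use a transfer exponent, a density-ratio bound, or sup-norm estimation, none of which follows from equivalence. We determine when equivalence alone is enough. We assume that the source likelihood ratio is monotone in some score from a VC class and that its values are spread out. No target data is given. We show the following.

- One learned detector can be near-optimal for every equivalent target if and only if a combinatorial parameter $s$ of the class, its *promotion number*, is finite. Otherwise no amount of source data does much better than raising alarms at random.
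- For VC dimension $d$, level $\alpha$, spread exponent $\kappa$ and $n$ source outliers, the worst-case minimax rate is $\frac{s}{\alpha}\left(\frac{sd}{n}\right)^{\kappa/(\kappa+2)}$ up to a logarithm, whenever $\log s\lesssim d\le s$. An adaptive procedure attains it.
- For linear scores on $\{0,1\}^D$, polynomially many source outliers suffice, even for targets lying where no training point falls. A noiseless source can require exponentially many. Already in the plane, every learner that returns a linear classifier fails.

## 1 Introduction

The outliers that matter most are often those for which no examples exist. A detector is trained on mild faults, simulated attacks or common forms of a disease, and must then catch severe or rare ones. The usual formalization is Neyman-Pearson classification. A detector may flag at most a fraction $\alpha$ of the normal distribution $\mu_0$, and should flag as much as possible of a target outlier distribution $\mu_{1,T}$. The training outliers come from a different source distribution $\mu_{1,S}$.

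Kalan and Kpotufe (2024) established two facts about this problem. At the population level, source and target have the same optimal detectors when their likelihood ratios against $\mu_0$ have the same level sets, however far apart the two distributions are. With $n_S$ source and $n_T$ target outliers, the minimax excess error over a class of VC dimension $d$ is, up to logarithms,
$$\min\{\Delta+(d/n_S)^{1/2\rho},\ (d/n_T)^{1/2}\}.\tag{1.1}$$
Here $\Delta$ is the target excess error of the best source detector and $\rho$ is a transfer exponent.

These facts leave a gap. Equivalence gives $\Delta=0$, but it bounds neither $\rho$ nor the coefficient hidden in (1.1). Both depend on the target, so without target data one cannot tell how many source outliers are enough. We ask whether there is a rate that holds for *all* equivalent targets at once.

One might expect that there is not. Condition $\mu_0$ on the billionth of its mass where the source ratio is largest. The result is an equivalent target, and the training data may never visit it. A detector that serves such targets must extrapolate.

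Theorem 4.3 shows that the answer depends on one parameter of the class of scores. Take an ordered list of points, and ask whether each point can be moved to the top by some score that keeps the others in order. The promotion number $s$ is the length of the longest such list. Uniform transfer is possible exactly when $s$ is finite. Under the basic spread condition $\kappa=1$, excess error $\epsilon$ takes $\tilde\Theta(s^4d/(\alpha\epsilon)^3)$ source outliers for the hardest classes.

The upper bound comes from a stronger statement, Theorem 4.6. From source and normal samples alone, we build a detector that contains the best source detector *at every point of the domain*, with a vanishing increase in Type-I error. This removes the term $(d/n_S)^{1/2\rho}$ from (1.1) for every target, equivalent or not. The argument uses a feature of outlier transfer that balanced classification lacks: extra alarms are charged to $\mu_0$, which does not change with the target.

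### 1.1 Related Work

Learning rates for Neyman-Pearson classification go back to Cannon et al. (2002) and Scott and Nowak (2005). Scott (2019) introduced transfer under a monotone relation between source and target. His guarantees require either a sup-norm consistent estimate of the source posterior or a bounded target-to-source density ratio. Kalan and Kpotufe (2024) adapted the exponent of Hanneke and Kpotufe (2019). Kalan, Neugut and Kpotufe (2025) and Kalan, Deng, Neugut and Kpotufe (2025) added surrogate losses and shifts in $\mu_0$. The source terms in these three outlier transfer papers depend on the target through an exponent or a modulus.

Pointwise guarantees are the subject of reliable learning (Rivest and Sloan, 1988; El-Yaniv and Wiener, 2012), which Balcan et al. (2023) study under distribution shift. With noiseless labels, reliable learning of halfspaces can take exponentially many samples. Goldwasser et al. (2020) handle arbitrary shifts by using unlabeled target data.

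The closest idea comes from active learning. The promotion number is a one-sided form of the *inference dimension* of Kane, Lovett, Moran and Zhang (2017), and our bounds on it for linear scores follow theirs. Hopkins, Kane and Lovett (2020) show that comparison queries make reliable learning feasible, and Hopkins, Kane, Lovett and Mahajan (2020) allow noisy comparisons. Our learner makes no queries and sees no comparisons. The contributions here are the characterization of outlier transfer by this parameter, the procedure, and the matching lower bound.

## 2 Setup

### 2.1 Neyman-Pearson Classification

A detector is a measurable function $h:\mathcal X\to[0,1]$, where $h(x)$ is the probability of flagging $x$. We identify sets with their indicators and write $\mu(h)=\int h\,d\mu$. The Type-I and Type-II errors are $R_{\mu_0}(h)=\mu_0(h)$ and $R_{\mu_1}(h)=1-\mu_1(h)$. The target excess error at level $\alpha$ is
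$$\mathcal E_{1,T}(h)=\max\Big\{0,\ R_{\mu_{1,T}}(h)-\inf_{h':\,R_{\mu_0}(h')\le\alpha}R_{\mu_{1,T}}(h')\Big\},$$
with the infimum over all detectors.

### 2.2 Transfer Learning Setup

**Population Setup.** Let $\mathcal F$ be a class of measurable scores $\phi:\mathcal X\to\mathbb R$. To avoid measurability questions we take $\mathcal F$ countable, so linear scores have rational coefficients. The *level sets* of $\phi$ are $\{\phi>\lambda\}$, $\{\phi\ge\lambda\}$, $\emptyset$ and $\mathcal X$. Let $\mathcal H$ be the collection of all level sets of members of $\mathcal F$. We assume it has finite VC dimension $d$.

Put $\nu=\mu_0+\mu_{1,S}$ and $\eta=d\mu_{1,S}/d\nu\in[0,1]$. This is an increasing transform of the source likelihood ratio.

**Definition 2.1.** The pair $(\mu_0,\mu_{1,S})$ is *$\mathcal F$-monotone* if a version of $\eta$ is a nondecreasing function of some $\phi^*\in\mathcal F$. Its *concentration function* is
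$$Q(\tau)=\sup_t\ \mu_0(t\le\eta\le t+\tau).$$

We always work with such a version of $\eta$. The link from $\phi^*$ to $\eta$ is unknown and need not be continuous.

**Finite-Sample Setup.** The learner receives $n$ independent draws from $\mu_{1,S}$, $2n$ from $\mu_0$, and none from the target. It may return any detector. Our lower bounds hold even if it knows $\mu_0$.

**Definition 2.2 (Graded sources).** Fix $\kappa\in(0,1]$ and $\Lambda\ge216$. Let $\mathcal P_n$ be the set of $\mathcal F$-monotone pairs with $Q(\tau)\le\Lambda\tau^\kappa$ for all $\tau\in[1/n,1]$.

This is the margin condition of Polonik (1995) imposed at all levels, as is done in ranking (Clémençon et al., 2008). It quantifies the continuity assumption in the basic equivalence result of Kalan and Kpotufe (2024). The cutoff $1/n$ allows discrete domains. The condition does not involve the target.

## 3 Equivalent Targets

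**Definition 3.1.** A target $\mu_{1,T}$ is *equivalent* to the source if its density with respect to $\mu_0$ exists and is a nondecreasing function of $\eta$.

By the Neyman-Pearson lemma, every level set of $\eta$ is optimal at its own level for such a target. Define
$$u(x)=\mu_0\big(\phi^*>\phi^*(x)\big),\qquad \mathcal L(a)=\{x:u(x)\le a\}.$$
For $a\in[0,1]$, the set $\mathcal L(a)$ is a level set of $\phi^*$ with $a\le\mu_0(\mathcal L(a))\le a+Q(0)$. It contains every level set of $\phi^*$ of mass at most $a$.

**Proposition 3.2.** Let $0<a\le\alpha$. If $h=1$ on $\mathcal L(a)$, then $\mathcal E_{1,T}(h)\le1-a/\alpha$ for every equivalent target.

*Proof.* There is $\lambda\ge0$ such that the target density is at least $\lambda$ on $\mathcal L(a)$ and at most $\lambda$ elsewhere. In particular $\lambda a\le\mu_{1,T}(\mathcal L(a))$. Any $h'$ with $\mu_0(h')\le\alpha$ therefore satisfies
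$$\mu_{1,T}(h')\le\mu_{1,T}(\mathcal L(a))+\lambda(\alpha-a)\le\tfrac{\alpha}{a}\,\mu_{1,T}(\mathcal L(a)).$$
So $h$ has at least $a/\alpha$ times the optimal power. ∎

Approximating $\mathcal L(\alpha)$ in $\nu$-measure would not suffice. Each distribution $\mu_0(\,\cdot\mid\eta\ge t)$ is an equivalent target, however rare the conditioning event.

**Definition 3.3 (Minimax risk).** Fix $\alpha\in(0,1/2]$ and $\delta_0\in(0,1/8]$. A learner $\hat h$ is *valid* if $R_{\mu_0}(\hat h)\le\alpha$ with probability at least $1-\delta_0$ under every pair in $\mathcal P_n$. Let
$$\mathfrak M_n(\mathcal F)=\inf_{\hat h\text{ valid}}\ \sup_{(\mu_0,\mu_{1,S})\in\mathcal P_n}\ \sup_{\mu_{1,T}\text{ equivalent}}\ \mathbb E\,\mathcal E_{1,T}(\hat h).$$

## 4 Finite-Sample Results

### 4.1 The Promotion Number

**Definition 4.1.** A list $x_1,\dots,x_m$ is *promotable* if there are $\phi_1,\dots,\phi_m\in\mathcal F$ such that, for every $i$, the values of $\phi_i$ strictly decrease along
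$$x_i,\ x_1,\dots,x_{i-1},\ x_{i+1},\dots,x_m .$$
The *promotion number* $s=s(\mathcal F)$ is the supremum of the lengths of promotable lists.

Every sublist of a promotable list is promotable. The following examples are verified in Appendix A.

**Proposition 4.2.**

(a) Linear scores on $\{-N,\dots,N\}^D$ have $s=O(D\log(2DN))$.

(b) Linear scores have $s\le9$ on $\mathbb R^2$ and $s=\infty$ on $\mathbb R^3$.

(c) Maxima of two affine functions on $\{0,1\}^D$ have $d=O(D)$ and $s=2^D$.

**Theorem 4.3 (Characterization and minimax rate).** There are numerical constants $c,C>0$ such that the following hold.

(i) For every $\mathcal F$ with $s<\infty$,
$$\mathfrak M_n(\mathcal F)\le C\Lambda\,\frac s\alpha\Big(\frac{sd\log(n/\delta_0)}{n}\Big)^{\frac{\kappa}{\kappa+2}}.$$

(ii) For every $\mathcal F$ with $1/\alpha\le s\le\infty$,
$$\mathfrak M_n(\mathcal F)\ge1-\alpha-\delta_0-2n/s .$$

(iii) For all integers $s,d$ with $C\log(2s)\le d\le s$, there is a class $\mathcal F$ with promotion number at most $s$ and VC dimension at most $d$ such that, for all $n$,
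$$\mathfrak M_n(\mathcal F)\ge c\,\min\Big\{1,\ \frac s\alpha\Big(\frac{sd}{n}\Big)^{\frac{\kappa}{\kappa+2}}\Big\}.$$

In particular, $\mathfrak M_n(\mathcal F)\to0$ if and only if $s(\mathcal F)<\infty$.

**Remark 1.** Flagging every point with probability $\alpha$ has excess error at most $1-\alpha$. When $s=\infty$, part (ii) says that source data improves on this by at most $\delta_0$.

**Remark 2.** For linear scores on $\{0,1\}^D$, with $\kappa=1$ and fixed $\Lambda$, excess error $\epsilon$ on all equivalent targets is reached with $\tilde O(D^5/(\alpha\epsilon)^3)$ source outliers. For the class in Proposition 4.2(c), whose VC dimension has the same order, $\Omega(2^D)$ are necessary.

**Remark 3.** The characterization holds for each class. The rate is tight for the hardest classes with given $s$ and $d$, and a particular class may admit a faster one. We do not treat sources that fail to be $\mathcal F$-monotone.

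### 4.2 Minimax Lower Bounds

For a function $g:\mathcal X\to[1,5]$, let $\mu^g$ have density $g/Z$ with respect to $\mu_0$, where $Z=\mu_0(g)$. For this source $\eta=g/(g+Z)$, whose derivative in $g$ is at least $1/36$. Hence
$$Q(\tau)\le\sup_t\ \mu_0(t\le g\le t+36\tau).\tag{4.1}$$

*Proof of Theorem 4.3(ii).* We may assume $s\ge n$. Take a promotable list $x_1,\dots,x_m$ with $m\ge\max\{n,1/\alpha\}$, and let $\mu_0$ be uniform on it. Put $g_i(x_i)=2$ and $g_i(x_j)=2-j/m$ for $j\ne i$. On the list, $g_i$ is increasing in $\phi_i$. By (4.1), $Q(\tau)\le36\tau+1/m$, so $(\mu_0,\mu^{g_i})\in\mathcal P_n$. The point mass at $x_i$ is an equivalent target, and its optimal Type-II error is zero.

Each $\mu^{g_i}$ is within $1/m$ in total variation of the distribution proportional to $2-j/m$. The laws of the data under any two of these sources are therefore within $2n/m$. For a valid learner,
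$$\frac1m\sum_i\mathbb E_i\hat h(x_i)\le\frac{2n}m+\mathbb E_1\,\mu_0(\hat h)\le\frac{2n}m+\alpha+\delta_0 .$$
Take $m=s$, or let $m\to\infty$ if $s=\infty$. ∎

Part (iii) is outlined in Section 5 and proved in Appendix C. In both parts, one can mix an arbitrarily small amount of the source into the target. The three distributions then dominate one another, and the two likelihood ratios have exactly the same level sets.

The next result shows that a learner must leave $\mathcal H$. It applies in particular to empirical risk minimization.

**Proposition 4.4.** Let $\mathcal F$ be the linear scores on $\mathbb R^2$, for which $\mathfrak M_n(\mathcal F)\to0$. For every $n$, every valid learner that returns a halfplane has worst-case expected excess error at least $1/4$.

*Proof.* Take an integer $M\ge\max\{n,2/\alpha\}$. Let $\mu_0$ put mass $\xi$ on each of $z_\pm=(0,\pm1)$ and spread the rest evenly on $(1,0),\dots,(M,0)$. Define
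$$g_\pm(j,0)=2+j/M,\qquad g_\pm(z_\pm)=4,\qquad g_\pm(z_\mp)=1.$$
Then $g_\pm$ is increasing in the linear score with coefficients $(1,\pm(M+1))$. By (4.1), both sources are in $\mathcal P_n$ for small $\xi$.

Consider three problems: source $g_+$ with the point mass at $z_+$, source $g_-$ with the point mass at $z_-$, and source $g_+$ with $\mu_0$ conditioned on $\{z_+,(M,0)\}$. Each target is equivalent and has optimal Type-II error zero. As $\xi\to0$, the laws of the data merge and the third target tends to the point mass at $(M,0)$.

A halfplane containing $z_+$, $z_-$ and $(M,0)$ has Type-I error one. So the three expected errors sum to at least $1-\delta_0-o(1)$, which exceeds $3/4$. ∎

Gradedness cannot be replaced by a sharp decision boundary.

**Example 1 (A noiseless source).** Let $\mathcal X=\{0,1\}^{D+1}$ and $\alpha\le1/4$, with $D$ large enough that $\xi=(1-\alpha)/(2^D-1)<\alpha$. Let $\mu_0$ put mass $\xi$ on each point $(v,0)$ and mass $\alpha-\xi$ on $z=(0,\dots,0,1)$. The set $A_v=\{z,(v,0)\}$ has mass $\alpha$. It is a level set of the linear score $\sum_{i\le D}(2v_i-1)x_i+(\|v\|_1-\frac12)x_{D+1}$.

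Take the source $\mu_0(\cdot\mid A_v)$ and the target concentrated at $(v,0)$. The detector $A_v$ has Type-II error zero for both. Yet each of these sources is within $\xi/\alpha$ of the point mass at $z$. Averaging over $v$ as above, any learner that keeps the level with probability $1-\delta_0$ has worst-case expected excess error at least $1/2-2n\xi/\alpha$. So $\Omega(\alpha2^D)$ source outliers are needed.

### 4.3 Adaptive Rates

Split the normal sample into halves, with empirical measures $\hat\mu_0$ and $\hat\mu_0'$. Let $\hat\mu_{1,S}$ be the source empirical measure and $\hat\nu=\hat\mu_0+\hat\mu_{1,S}$. We use the relative deviation inequalities of Vapnik and Chervonenkis (1974); see Boucheron et al. (2005, Theorem 5.1).

**Lemma 4.5.** Let $\gamma=c_0\,(d\log(2n)+\log(1/\delta))/n$, for a sufficiently large numerical constant $c_0$. With probability at least $1-\delta/2$, for both $\mu\in\{\mu_0,\mu_{1,S}\}$ and all $E=A\setminus B$ with $A,B\in\mathcal H$,
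$$|\hat\mu(E)-\mu(E)|\le\sqrt{\gamma\min\{\mu(E),\hat\mu(E)\}}+\gamma .$$

For $t\in[0,1]$ define
$$G_t(E)=(1-t)\mu_{1,S}(E)-t\mu_0(E)=\int_E(\eta-t)\,d\nu,$$
and let $\hat G_t$ be its empirical version. On the event of Lemma 4.5,
$$|\hat G_t(E)-G_t(E)|\le\sqrt{\gamma\min\{\nu(E),\hat\nu(E)\}}+\gamma.\tag{4.2}$$

The procedure ranks each point by the most alarming score that the data does not reject.

> **Procedure.**
>
> 1. Call $\phi\in\mathcal F$ *plausible* if for every $t\in[0,1]$ it has a level set $A$, called a *witness at $t$*, such that for all $B\in\mathcal H$,
> $$\hat G_t(B\setminus A)\le\sqrt{\gamma\hat\nu(B\setminus A)}+\gamma,\qquad-\hat G_t(A\setminus B)\le\sqrt{\gamma\hat\nu(A\setminus B)}+\gamma .$$
> 2. Let $\hat u(x)$ be the minimum of $\hat\mu_0(\phi>\phi(x))$ over plausible $\phi$, or $1$ if there is none.
> 3. Set $\hat h_\alpha(x)=1$ if $\hat\mu_0'(\hat u\le\hat u(x))\le\alpha-\sqrt\gamma$, and $\hat h_\alpha(x)=0$ otherwise.

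It uses neither $s$ nor any knowledge of $Q$ or of the link.

**Theorem 4.6.** Let $(\mu_0,\mu_{1,S})$ be $\mathcal F$-monotone and $s<\infty$. For any $\tau\in(0,1]$ put
$$\theta=Q(\tau)+256\,s\gamma/\tau^2,\qquad r=20s\theta .$$
With probability at least $1-\delta$, simultaneously for all $\alpha\in(0,1)$,
$$R_{\mu_0}(\hat h_\alpha)\le\alpha\qquad\text{and}\qquad\hat h_\alpha(x)=1\ \text{ for every }x\in\mathcal L(\alpha-r).$$

*Proof.* We work on the event of Lemma 4.5 together with the event
$$\sup_a|\hat\mu_0'(\hat u\le a)-\mu_0(\hat u\le a)|\le\sqrt\gamma.\tag{4.3}$$
Since $\hat u$ is independent of $\hat\mu_0'$, the Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990) shows that (4.3) fails with probability at most $2e^{-2n\gamma}\le\delta/2$. The function $\hat u$ takes finitely many values, so the flagged set is empty or equals $\{\hat u\le a\}$ for the largest flagged value $a$. The Type-I bound follows from (4.3).

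For the second claim we may assume $\theta\le1$. Covering $[0,1]$ by intervals of length $\tau$ gives $\theta\ge Q(\tau)\ge\tau/2$. Hence $\theta^3\ge64\gamma$ and $\sqrt\gamma\le\theta/8$. In particular, $|\hat\mu_0-\mu_0|\le\theta$ on $\mathcal H$.

*Step 1: the true score is plausible.* The set $A=\{\eta>t\}$ is a level set of $\phi^*$, and $G_t(B\setminus A)\le0\le G_t(A\setminus B)$ for all $B$. By (4.2), $A$ is a witness. Therefore
$$\hat u(x)\le u(x)+\theta\quad\text{for every }x.\tag{4.4}$$

*Step 2: witnesses are accurate away from their threshold.* Let $\beta=16\gamma/\tau^2$. We claim that every witness $A$ at $t$ satisfies
$$\mu_0(\{\eta\ge t+\tau\}\setminus A)\le\beta,\qquad\mu_0(A\cap\{\eta\le t-\tau\})\le\beta.\tag{4.5}$$
Take $B=\{\eta\ge t+\tau\}\in\mathcal H$ and $w=\nu(B\setminus A)$. Lemma 4.5 gives $\hat\nu(B\setminus A)\le2w+3\gamma$. The witness inequality and (4.2) then give
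$$\tau w\le G_t(B\setminus A)\le\sqrt{\gamma(2w+3\gamma)}+\sqrt{\gamma w}+2\gamma\le\tfrac52\sqrt{\gamma w}+4\gamma .$$
If $w\ge\beta$, the right side is at most $\frac78\tau w$, which is impossible. The second inequality in (4.5) follows in the same way with $B=\{\eta>t-\tau\}$.

*Step 3: few normal points can be made to look alarming.* We claim that for all $a\ge0$,
$$\mu_0(\hat u\le a)\le a+(8s+10)\theta.\tag{4.6}$$
Let $V=\{\hat u\le a\}$ and $m=2s+2$, and note that $\beta\le\theta/(4m)$. Suppose that (4.6) fails, so that $\mu_0(V)>a+(4m+2)\theta$. We will construct a promotable list longer than $s$.

Slice $V$ by the value of $\eta$, starting from the top. Take a slice $W_0$ of mass between $a+2\theta$ and $a+3\theta$, and then slices $W_1,\dots,W_m$ of mass between $\theta$ and $2\theta$. Between consecutive slices, discard an open interval of $\eta$-values of length $2\tau$. Atoms of $\eta$ have mass at most $\theta$ and each discarded interval has mass at most $2\theta$, so $V$ has enough mass for this. Let $t_j$ be the midpoint of the gap after $W_j$. Then $\eta\ge t_j+\tau$ on $W_j$ and $\eta\le t_j-\tau$ on $W_{j+1}$.

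For $x\in V$, let $\phi_x$ be the first plausible score attaining $\hat u(x)$. Let $A_j^x$ be a fixed witness of that score at $t_j$, for $0\le j<m$, and put $A_m^x=\mathcal X$. These sets have two properties.

- First, $x\in A_0^x$. Otherwise $A_0^x\subset\{\phi_x>\phi_x(x)\}$, a set of mass at most $a+\theta$. But (4.5) gives $\mu_0(A_0^x)\ge a+2\theta-\beta>a+\theta$.
- Second, for $j\ge1$ the band $A_j^x\setminus A_{j-1}^x$ contains all of $W_j$ except mass $2\beta<\theta$, by (4.5). So the band is nonempty. Level sets of one score form a chain, and hence $A_0^x\subset A_1^x\subset\dots\subset A_m^x$.

Draw $x_j\sim\mu_0(\cdot\mid W_j)$ independently for $j=1,\dots,m$. Call an ordered pair $i\ne j$ a *conflict* if $x_j\notin A_j^{x_i}\setminus A_{j-1}^{x_i}$. Given $x_i$, this has probability at most $2\beta/\theta\le1/(2m)$. Some draw therefore has fewer than $m/2$ conflicts. Delete one point from each conflict. More than $s$ points remain.

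For each remaining $x_i$, the score $\phi_{x_i}$ has $x_i$ in $A_0^{x_i}$ and every other remaining $x_j$ in its $j$-th band. It thus ranks $x_i$ first and the others by index. The remaining list is promotable, a contradiction. This proves (4.6).

*Step 4: conclusion.* If $u(x)\le\alpha-r$, then (4.3), (4.4) and (4.6) give
$$\hat\mu_0'(\hat u\le\hat u(x))\le\alpha-20s\theta+(8s+11)\theta+\sqrt\gamma\le\alpha-\theta+\sqrt\gamma\le\alpha-\sqrt\gamma .$$
So $x$ is flagged. ∎

*Proof of Theorem 4.3(i).* Take $\delta=\delta_0/n$ and $\tau=(s\gamma)^{1/(\kappa+2)}\ge1/n$. If $\tau>1$ the bound is trivial. Otherwise
$$r\le20s(\Lambda+256)(s\gamma)^{\kappa/(\kappa+2)}.$$
By Theorem 4.6 and Proposition 3.2, the procedure is valid and has expected excess error at most $r/\alpha+\delta$. ∎

**Remark 4 (Arbitrary targets).** Suppose a Type-I slack $\epsilon_0\ge r$ is allowed, and the source solution $h^*_{S,\alpha}$ is a level set of $\eta$ of mass $\alpha$. Then $\hat h_{\alpha+\epsilon_0}\ge h^*_{S,\alpha}$ everywhere. Its excess error is therefore at most $\Delta$ for *every* target, even one that is singular to the training distributions. This is consistent with the lower bound in (1.1), which concerns learners that return a member of $\mathcal H$ and uses sources that are not graded.

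**Remark 5 (Computation).** The procedure searches over $\mathcal F$. For linear scores, Appendix B obtains the same kind of guarantee from any accurate regression estimate of $\eta$ by linear programming, with a worse polynomial rate.

## 5 Overview of Proof of Theorem 4.3(iii)

We build a reference source and a region of normal mass $m\theta$, with $m\asymp s$, that lies below the level-$\alpha$ threshold. For each tiny piece of the region there are sources that rank this piece first and are hard to distinguish from the reference. A learner must then flag a constant fraction of the region. This wastes a fraction of order $m\theta/\alpha$ of its false alarms.

The difficulty is to make $\theta$ large while keeping the promotion number small. We divide the region into $m$ strata of mass $\theta$, and each stratum into $m$ colors. Promoting a piece forces its color to move by $\tau=\theta^{1/\kappa}$ in *every* stratum. These forced moves destroy long promotable lists, although they affect only a $1/m$ fraction of the region.

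Within each stratum, a secret parity on $k\asymp d$ bits decides which points move up and which move down. The sample has about $n\theta/m$ points in the moved part of a stratum, each carrying information of order $\tau^2$. The moves stay hidden while $n\theta\tau^2/m\lesssim k$, which allows $\theta\asymp(mk/n)^{\kappa/(\kappa+2)}$. A level set involves only one of the parities, so the VC dimension remains $O(k)$.

## Appendix A (Promotion Numbers)

We use the Erdős-Szekeres theorem: any $\ell^2+1$ real numbers contain a weakly monotone subsequence of length $\ell+1$.

*Proof of Proposition 4.2.* (a) This is the pigeonhole argument of Kane et al. (2017). Let $x_1,\dots,x_m$ be promotable and put $y_j=x_j-x_{j+1}$. If $2^{m-1}>(4Nm+1)^D$, two distinct subsets of the $y_j$ have equal sums. Hence for some $k$ we have $y_k=\sum_{j<k}\sigma_jy_j$ with $\sigma_j\in\{-1,0,1\}$, and so
$$x_1-x_{k+1}=\sum_{j<k}(1+\sigma_j)y_j .$$
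The score $\phi_{k+1}$ is negative on the left side and nonnegative on the right. Therefore $2^{m-1}\le(4Nm+1)^D$, which gives the bound.

(b) In the plane, the points of a promotable list are the vertices of a convex polygon. Among ten of them there are four, $z_1,\dots,z_4$ in list order, that also occur in this order around the polygon. The score that promotes $z_3$ strictly separates $\{z_1,z_3\}$ from $\{z_2,z_4\}$. This is impossible because the diagonals cross.

In $\mathbb R^3$, take $x_j=M^j(1,j,j^2)$ for $j\le m$, with $M=4m^2$. There is a linear score with $\phi_i(x_j)=M^j(\frac12-(j-i)^2)$. It is positive at $j=i$, and negative and strictly decreasing over the other $j$.

(c) The level sets are unions of two halfspaces, so $d=O(D)$. Order the cube by an injective linear function. For each vertex, take the maximum of this function and an affine function that is very large at that vertex and very negative at all others. ∎

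## Appendix B (Linear Scores by Linear Programming)

Here a regression estimate stands in for the comparison oracle in the inference method of Kane et al. (2017). For Lipschitz links and bounded norms, Kakade et al. (2011) compute such an estimate in polynomial time.

**Proposition B.1.** Let $\mathcal F$ be the linear scores on a subset of $\mathbb Q^D$, with promotion number at most $s$, and let the source be $\mathcal F$-monotone. Let $\epsilon\le1/4$, $K=\lceil100s/\epsilon^2\rceil$ and $\theta=\epsilon/(100K^2)$. Suppose that $Q(\tau)\le\theta$, and that we are given a function $p$ with $\mu_0(|p-\eta|>\tau)\le\theta$. Then $O(K\log(2/\delta))$ fresh normal points yield, with probability at least $1-\delta$, a detector that contains $\mathcal L(\alpha)$ and has Type-I error at most $\alpha+101\epsilon$. It is evaluated by solving $O(\log(2/\delta))$ linear programs.

*Proof.* In one trial, draw $K$ normal points and sort them as $x_1,\dots,x_K$ by decreasing $p$. Let $k=\lceil(\alpha+\epsilon)K\rceil$. Flag $x$ unless $x_k-x$ lies in the cone generated by the differences $x_j-x_{j+1}$.

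The function $p$ orders a random pair strictly, and in agreement with $\phi^*$, except with probability $2\theta+Q(4\tau)\le6\theta$. So it correctly sorts $K+1$ points except with probability $6\theta K^2$. By Chebyshev's inequality, fewer than $k$ of the $K$ points lie in $\mathcal L(\alpha)$, except with probability $0.01$. When both events hold, $x_k\notin\mathcal L(\alpha)$, and every unflagged $x$ has $\phi^*(x)\le\phi^*(x_k)$. So $\mathcal L(\alpha)$ is flagged.

Let $Y$ be the normal mass flagged outside $\mathcal L(\alpha)$. To bound $\mathbb EY$, take $K+1$ correctly sorted points $z_1,\dots,z_{K+1}$ and test each against the others. If $i>k$ and $z_i$ is flagged, Farkas' lemma gives a rational linear score that weakly preserves the order of the others and puts $z_i$ strictly above $z_k$. Adding a small multiple of $\phi^*$ makes the order strict. These points form a promotable list, so there are at most $s$ of them.

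The expected number of $i\le k$ with $z_i\notin\mathcal L(\alpha)$ is at most $\epsilon K+1+\sqrt K$. By exchangeability,
$$\mathbb EY\le6\theta K^2+\frac{s+\epsilon K+1+\sqrt K}{K+1}\le2\epsilon .$$
So with probability at least $0.8$ a trial succeeds, meaning that it flags $\mathcal L(\alpha)$ and has $Y\le20\epsilon$.

Take the majority vote of $J=O(\log(2/\delta))$ trials. With probability at least $1-\delta$, at least $0.7J$ succeed. Then $\mathcal L(\alpha)$ is flagged, and every other flagged point is flagged by at least $0.2J$ successful trials. Such points have mass at most $100\epsilon$. Finally, $\mu_0(\mathcal L(\alpha))\le\alpha+\theta$. ∎

## Appendix C: Proof of Theorem 4.3(iii)

### C.1 The class

Fix integers $m,k$ with $2\log_2m+20\le k\le m$. The domain is the disjoint union of $I=[0,1)$ and
$$U=[m]\times[m]\times\mathbb F_2^k\times[0,1).$$
A point $(j,q,v,y)\in U$ has *stratum* $j$, *color* $q$ and *cell* $(j,q)$. For $0<\tau\le1/(3m)$ define
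$$g_0(y)=4-y\ \text{ on }I,\qquad g_0(j,q,v,y)=3-\frac jm-\frac\tau m(q-1+y).$$

Let $\omega=(j^*,q^*,y^*,\xi,a)$, where $j^*,q^*\in[m]$, the numbers $y^*,\xi\in(0,1)$ are rational, and $a=(a_1,\dots,a_m)\in(\mathbb F_2^k\setminus\{0\})^m$. The *raised set* of $\omega$ is
$$R=\{j=j^*,\ q=q^*,\ |y-y^*|\le\xi\}.$$
Let $g_\omega=g_0$ outside color $q^*$. On color $q^*$, let
$$g_\omega=\begin{cases}5-|y-y^*|&\text{on }R,\\[2pt]3-\dfrac jm-\dfrac\tau m\big(q^*-1+|y-y^*|\big)+\tau(-1)^{\langle a_j,v\rangle}&\text{elsewhere.}\end{cases}$$
We say that $g_\omega$ *moves* the points of color $q^*$, and that $g_0$ moves nothing.

All these functions take values in $[1,5]$. The function $g_\omega$ ranks $R$ first, then $I$, then the strata in order. A moved cell splits into at most three *parts*: the raised part, an *up* part above the rest of its stratum, and a *down* part below the rest of its stratum. Within a part, the score is a strictly decreasing function of $|y-y^*|$.

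These orderings do not depend on $\tau$. Let $\mathcal F$ consist of $g_0$ and all $g_\omega$, at $\tau=1/(3m)$.

**Lemma C.1.** The VC dimension of $\mathcal H$ is $O(k)$.

*Proof.* Set $v=0$ on $I$. A threshold falls within the range of at most one stratum $j$. Each level set therefore has the form
$$(B_0\cap\{\langle a_j,v\rangle=0\})\cup(B_1\cap\{\langle a_j,v\rangle=1\}),$$
where $B_0$ and $B_1$ are unions of at most four intervals in the order given by $g_0$. So $\mathcal H$ has at most $2^k(N+1)^{16}$ traces on $N$ points. ∎

**Lemma C.2.** The promotion number of $\mathcal F$ is at most $75m$.

*Proof.* Take a promotable list $(x_i)$ with scores $(\phi_i)$.

*Points not moved by their own score.* There are at most two. Suppose $x,x',x''$ are three, with $g_0(x)\ge g_0(x')\ge g_0(x'')$. The score of $x'$ must move $x$ and does not move $x'$, so these two do not share a color. The score of $x''$ must move both, so they do. This is a contradiction.

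Delete these points. Then delete the at most $m$ points whose color occurs only once among the rest. In the remaining list, each $\phi_i$ moves exactly the color of $x_i$, and each color present occurs at least twice.

*Each stratum contains at most three colors.* Suppose it contains four. Choose points $x,x',x''$ in the stratum with increasing colors, and a point of a fourth color. The score of the fourth point ranks $x'$ between $x$ and $x''$. The score of another point with the color of $x'$ does not. But both scores must rank $x,x',x''$ in list order, a contradiction. So at most $3m$ cells are occupied.

*Points raised by their own score.* A cell contains at most $16$ of them. Otherwise five of them, $z_1,\dots,z_5$ in list order, have monotone $y$-coordinates. Under its own score, $z_5$ is raised and ranked first, so it is the closest of the five to $y^*$. By convexity, $|y-y^*|$ is nonincreasing along $z_1,\dots,z_5$. Two of $z_1,\dots,z_4$ lie in the same part, and the later one then scores at least as high as the earlier. This contradicts promotability.

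*Points not raised by their own score.* The score of such a point raises no point of the list. The point therefore lies in the first occupied stratum, and so in one of at most three cells. Let $z_1,\dots,z_K$ be the points of this kind in one cell $(j,q)$, in list order, with vectors $v_1,\dots,v_K$.

Under the score of $z_i$, the up part is an initial segment of $z_i,z_1,\dots,z_{i-1},z_{i+1},\dots,z_K$. So the vector
$$\big(\langle a_j,\ v_\ell+v_{\ell+1}\rangle\big)_{\ell<K},$$
which records where consecutive points lie in different parts, has at most three nonzero entries. It is linear in $a_j$, so at most $k$ of these $K$ vectors span all of them. Their supports therefore cover at most $3k$ positions in total.

Call $i\ge2$ *free* if position $i-1$ is not covered. For free $i$, the score of $z_i$ puts $z_i$ and $z_{i-1}$ in the same part. It then puts all of $z_1,\dots,z_i$ in that part, since the others are ranked between these two.

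If there were five free indices, three of them, $i_1<i_2<i_3$, would have monotone $y$-coordinates. The score of $z_{i_3}$ ranks $z_{i_2}$ last of the three, so $z_{i_2}$ would be strictly the farthest from $y^*$. This contradicts convexity. Hence $K\le3k+5$.

In total, the list has at most $2+m+48m+3(3k+5)\le75m$ points. ∎

### C.2 The distributions

For a small numerical constant $c_1\le1/4$, set
$$\theta=\min\Big\{\frac{\alpha}{3m},\ \Big(\frac{c_1mk}{n}\Big)^{\frac\kappa{\kappa+2}}\Big\},\qquad\tau=\theta^{1/\kappa}.$$
Then $\tau\le1/(3m)$ and
$$n\theta\tau^2\le c_1mk.\tag{C.1}$$
Let $\mu_0$ be uniform on $U$ with total mass $m\theta$, and uniform on $I$ with the remaining mass. The sources are $\mu^{g_0}$ and the $\mu^{g_\omega}$, at this value of $\tau$. They are $\mathcal F$-monotone.

**Verifying gradedness.** Let $g$ be any of these functions. Under $\mu_0$, its law has density at most $1$ on $(3,5]$. Each stratum contributes mass at most $\theta$ below $3$, with density at most $2\theta/\tau$. These contributions lie in consecutive disjoint intervals of length $1/m$. So an interval of length $\ell$ has mass at most
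$$\ell+\ell m\theta+2\min\{\theta,\ 2\theta\ell/\tau\}\le2\ell+4\ell^\kappa .$$
By (4.1), $Q(t)\le216\,t^\kappa$ for all $t\le1$. All the pairs belong to $\mathcal P_n$.

### C.3 Divergence bound

Take $\xi=1/(2M)$, with $M$ an integer so large that $\xi\le\tau^2/(32m)$. Fix a raised set $R$ with this $\xi$. Let $\Pi_0$ be the law of $n$ draws from $\mu^{g_0}$. Let $\Pi_R$ be the law of $n$ draws from $\mu^{g_\omega}$, averaged over uniformly random $a$.

**Lemma C.3.** If $c_1$ is small enough, then $\mathrm{TV}(\Pi_R,\Pi_0)\le1/8$.

*Proof.* Let
$$\tilde g_a=g_0+\tau\,\mathbb 1\{q=q^*\}(-1)^{\langle a_j,v\rangle},$$
and let $\tilde\Pi$ be the corresponding mixture. Color $q^*$ has mass $\theta$ and $\mu_0(R)\le2\xi\theta/m$. Hence
$$\mu_0\big((g_\omega-\tilde g_a)^2\big)\le\frac{\theta\tau^2}{m^2}+\frac{32\xi\theta}m\le\frac{2\theta\tau^2}{m^2}\le\frac{2c_1}n,$$
by (C.1) and $k\le m$. For functions $g,g'$ with values in $[1,5]$ we have $|g/Z-g'/Z'|\le|g-g'|+5|Z-Z'|$ and $g'/Z'\ge1/5$. It follows that
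$$\mathrm{KL}(\mu^g\|\mu^{g'})\le\chi^2(\mu^g\|\mu^{g'})\le180\,\mu_0\big((g-g')^2\big).$$
Pinsker's inequality and convexity give $\mathrm{TV}(\Pi_R,\tilde\Pi)\le\sqrt{180c_1}\le1/16$.

Next, $g_0$ does not depend on $v$, nonzero parities have mean zero, and distinct parities are orthogonal. So $\tilde g_a$ has the same normalizer $Z$ as $g_0$, and
$$\int\frac{\tilde g_a\tilde g_{a'}}{Zg_0}\,d\mu_0\le1+\frac{\theta\tau^2}m\,\#\{j:a_j=a_j'\}.$$
Raise this to the $n$-th power and average over independent $a,a'$. By (C.1),
$$1+\chi^2(\tilde\Pi\|\Pi_0)\le\Big(1+\frac{e^{c_1k}}{2^k-1}\Big)^m\le\exp\big(2m\,2^{-k/2}\big)\le1+2^{-8}.$$
Therefore $\mathrm{TV}(\tilde\Pi,\Pi_0)\le1/32$, and the triangle inequality finishes the proof. ∎

### C.4 Conclusion

Let $\hat h$ be a valid learner with worst-case expected excess error $\epsilon$. We show that $\epsilon\ge m\theta/(4\alpha)$, and may assume $\epsilon\le1/2$. The normal sample has the same law in all our problems, so it does not affect Lemma C.3.

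Let $j^*$ and $q^*$ vary, and let $y^*$ range over the odd multiples of $\xi$ in $(0,1)$. The resulting raised sets partition $U$ up to a null set.

For each such $R$ and every $a$, the target $\mu_0(\cdot\mid R)$ is equivalent to $\mu^{g_\omega}$ and has optimal Type-II error zero. So $\mathbb E_{\Pi_R}\,\mu_0(\hat h\mid R)\ge1/2$. Let $\Omega$ be the event $\{\mu_0(\hat h)\le\alpha\}$. Lemma C.3 and validity give
$$\mathbb E_{\Pi_0}\big[\mu_0(\hat h\mid R)\,\mathbb 1_\Omega\big]\ge\tfrac12-\tfrac18-\delta_0\ge\tfrac14 .$$
Multiplying by $\mu_0(R)$ and summing over the partition,
$$\mathbb E_{\Pi_0}\big[\mu_0(\hat h\,\mathbb 1_U)\,\mathbb 1_\Omega\big]\ge m\theta/4.$$

Now take the source $\mu^{g_0}$. Let the target be $\mu_0$ conditioned on the initial segment of $I$ of mass $\alpha$. This target is equivalent and has optimal Type-II error zero. On $\Omega$, its Type-II error under $\hat h$ is at least $\mu_0(\hat h\,\mathbb 1_U)/\alpha$. Hence
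$$\epsilon\ge\frac{m\theta}{4\alpha}=\frac14\min\Big\{\frac13,\ \frac m\alpha\Big(\frac{c_1mk}{n}\Big)^{\frac\kappa{\kappa+2}}\Big\}.$$

Finally, choose $m=\lfloor s/C_1\rfloor$ and $k=\lfloor d/C_1\rfloor$, where $C_1$ exceeds the constants in Lemmas C.1 and C.2. For $C$ large enough, the assumption $C\log(2s)\le d\le s$ gives $2\log_2m+20\le k\le m$. The class then has promotion number at most $s$ and VC dimension at most $d$, and the last display is the claimed bound. ∎
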